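# A first-moment proof of the Fisher information formula for pose-graph SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Khosoussi, Huang, Zhao and Dissanayake expressed the Fisher information matrix (FIM) of 2D/3D pose-graph simultaneous localization and mapping (SLAM) through two weighted graph Laplacians, assuming independent isotropic Langevin and Gaussian noise. We give a short, exact proof that covers both dimensions and all blocks of the matrix at once. The only moment it computes is the mean of the rotation noise. Their trace formula and determinant bounds then follow in a few lines for connected, anchored graphs with positive concentrations. In that setting we also prove a Cramér-Rao lower bound (CRLB) for unbiased estimators with finite covariance, provided the error angles fall within $r$ of a half turn with probability $O(r)$. It gives their 2D bound when this probability is $o(r)$. Examples show that the 2D bound needs a condition of this kind, and that the curvature term in their 3D bound must be corrected.**

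***Index Terms*—Pose-graph SLAM, Fisher information matrix, Langevin distribution, weighted Laplacian matrix, Cramér-Rao lower bound, optimal design**

## I. Introduction

Pose-graph SLAM recovers a collection of poses in $\mathbb R^n\times SO(n)$, $n=2,3$, when some pairs of them have been compared by a noisy sensor. The measured pairs form a graph, and the FIM describes how this graph limits the attainable accuracy.

The main theorem of Chen et al. [1, (42) and (64)] gives the FIM under isotropic Gaussian translation noise and isotropic Langevin rotation noise. The matrix consists of two weighted Laplacians, together with explicit terms that couple rotation to translation. Their CRLB and design metrics are drawn from this formula. Their proof evaluates second moments of the score block by block, once for each dimension, and uses three appendices.

Those second moments can be avoided. The score is an affine function of the measurements, and the covariance of a measurement with the score is the derivative of that measurement's mean. It is therefore enough to know the means, which symmetry supplies.

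### A. Contributions

- A simpler proof of the FIM formula of [1], for all poses and noise levels in 2D and 3D (Theorem 1). It consists of Lemma 1, the one-line computation (9), and the product rule.
- Short deductions of the T- and D-optimality results of [1], for connected, anchored graphs with positive concentrations (Corollaries 1 and 2).
- A proof of the CRLB in the same setting, for unbiased estimators with finite covariance and finite wraparound rates (Theorem 2). The inequalities [1, (67) and (68)] are false as printed. We prove the first with an added hypothesis and the second with a corrected curvature term.

### B. Outline

Section II describes earlier work, and Section III fixes the model. Section IV proves the main theorem. Sections V and VI apply it to the CRLB and the design metrics, and Section VII concludes. The appendices concern only the CRLB.

### C. Notation

Throughout, $n\in\{2,3\}$ and $d=n(n-1)/2$. For vectors and matrices, $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$ and $\|X\|^2=\langle X,X\rangle$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbf I$ for an identity matrix, $\otimes$ for the Kronecker product, and $\succeq$ for the positive semidefinite order.

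## II. Related work

Howard et al. [2] obtained Laplacian FIMs for synchronization on $\mathbb R^n$ and on the circle, and related them to spanning trees. Boumal et al. [3] treated $SO(n)$ without translations, for a wider class of noise than ours. They compute second moments of the score and evaluate the weights by Weyl's integration formula. Chen et al. [1] extend that method to poses, and theirs is the only proof of the full statement that we know.

Khosoussi et al. [4] proved the planar determinant bounds with Gaussian angle noise, using a Schur complement as we do. Placed and Castellanos [5] gave a short derivation of an information matrix on $SE(n)$, but for Gaussian noise and a linearized error.

The ingredients of our proof are classical. In an exponential family, the information along a curve is the inner product of the velocities of the natural and mean parameters; see Efron [6]. Equation (9) is an instance of this identity. The mean of the Langevin, or matrix Fisher, distribution is known [7], [8], and Wang et al. [9, Lemma V.2] computed the FIM of a single matrix Fisher observation. Our contribution is to apply the identity to the whole pose graph, where it replaces the blockwise calculation. Both ingredients are proved below.

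The intrinsic CRLB with curvature terms is due to Smith [10]. Section V follows the direct argument of Bonnabel and Barrau [11] on $SO(3)$, where the anisotropic term in (13) already appears. We add control of the jump of the logarithm at a half turn. On the circle, this effect underlies the periodic bound of Routtenberg and Tabrikian [12].

## III. Synchronization on $\mathbb R^n\times SO(n)$

### A. Graph preliminaries

Let $\mathcal G$ be a directed graph without self-loops, with nodes $0,\dots,n_p$ and edge set $\mathcal E$. Put $V_i^+=\{j:(i,j)\in\mathcal E\}$. For edge weights $w$, the weighted Laplacian $L(w)$ is the symmetric matrix with quadratic form $\sum_{(i,j)\in\mathcal E}w_{ij}(z_j-z_i)^2$.

### B. Measurement model

The parameter $\theta$ consists of the poses $(x_i,R_i)\in\mathbb R^n\times SO(n)$. Each edge $(i,j)$ carries two measurements,

$$p_{ij}=R_i^\top(x_j-x_i)+y_{ij},\qquad H_{ij}=Z_{ij}R_jR_i^\top. \tag{1}$$

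All noise variables are independent, and $y_{ij}\sim\mathcal N(0,\delta_{ij}^2\mathbf I)$ with $\delta_{ij}>0$. The rotation $Z_{ij}$ has the Langevin density $\exp(\kappa_{ij}\operatorname{trace}Z)/c_n(\kappa_{ij})$ with respect to Haar probability measure, where $\kappa_{ij}\ge0$ is the concentration.

The normalizing constants are specified with the model [1, (5)]:

$$c_2(\kappa)=I_0,\qquad c_3(\kappa)=e^\kappa(I_0-I_1),\qquad I_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{2\kappa\cos\vartheta}\cos k\vartheta\,d\vartheta. \tag{2}$$

Thus $I_k$ abbreviates the modified Bessel function $I_k(2\kappa)$. These constants come from the classical density on $[0,\pi]$ of the angle of a Haar-distributed rotation, which is $1/\pi$ in 2D and $(1-\cos\vartheta)/\pi$ in 3D.

### C. Geometry of the parameter space

We use the bases of [1] for the skew-symmetric matrices. In 2D, $E_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. In 3D, $E_kz=(b_k\times z)/\sqrt2$, where $b_1,b_2,b_3$ is the standard basis. For $\phi\in\mathbb R^d$, let $\Omega(\phi)$ be the matrix with coordinates $\phi$ in this basis. In both dimensions,

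$$\|\Omega(\phi)\|^2=\frac nd\|\phi\|^2. \tag{3}$$

A tangent vector $v=(u,\phi)$ has components $u_i\in\mathbb R^n$ and $\phi_i\in\mathbb R^d$. It is the velocity of the curve $\theta(t)$ with poses

$$\bigl(x_i+tu_i,\ R_i\exp(t\Omega(\phi_i))\bigr).$$

A dot denotes the derivative along this curve, at $t=0$ unless stated otherwise.

### D. FIM

Let $f_t$ and $\mathbb E_t$ be the joint density of the measurements and the expectation under $\theta(t)$, and write $\mathbb E=\mathbb E_0$. The score $S=\dot f/f_0$ is linear in $v$, say $S=s^\top v$. The FIM is $F=\mathbb E\{ss^\top\}$, so $v^\top Fv=\mathbb E\{S^2\}$.

For every square-integrable function $T$ of the measurements, differentiation under the integral gives

$$\mathbb E\{TS\}=\frac{d}{dt}\Big|_{t=0}\mathbb E_t\{T\}. \tag{4}$$

To justify this, note that $\log(f_t/f_0)$ is affine in the measurements, with coefficients smooth in $t$. Hence $|f_t/f_0-1|\le c|t|e^{c\|p\|}$ for $|t|\le1$ and some constant $c$, where $p$ stacks the $p_{ij}$. Since $p$ is Gaussian, $e^{c\|p\|}$ is square-integrable, and dominated convergence applies.

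## IV. FIM for 2D and 3D pose-graph SLAM

### A. Mean of the rotation noise

**Lemma 1.** *A Langevin rotation $Z$ with concentration $\kappa$ has mean $a_n(\kappa)\mathbf I$, where $a_n=c_n'/(nc_n)$.*

*Proof:* Conjugation by an orthogonal matrix preserves the trace and the Haar measure of $SO(n)$, and hence the law of $Z$. So $\mathbb E\{Z\}$ commutes with the reflection $\mathbf I-2zz^\top$ for every unit vector $z$. Every $z$ is then an eigenvector, so $\mathbb E\{Z\}$ is a scalar matrix. Differentiating $c_n(\kappa)=\int e^{\kappa\operatorname{trace}Z}dZ$ shows that its trace is $c_n'/c_n$. ∎

### B. The whole FIM

For each edge, let $\omega_{ij}=\kappa_{ij}c_n'(\kappa_{ij})/c_n(\kappa_{ij})$, and let $B_{ij}$ be the $n\times d$ matrix whose $k$-th column is $R_iE_kR_i^\top(x_i-x_j)$.

**Theorem 1** (Chen et al. [1])**.** *In model (1), for all poses, all $\delta_{ij}>0$ and all $\kappa_{ij}\ge0$,*

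$$F=\begin{bmatrix}L^{\mathbb R^n}&\Delta^\top\\ \Delta&L^{SO(n)}+\Psi\end{bmatrix},\qquad
\begin{aligned}L^{\mathbb R^n}&=L(\delta^{-2})\otimes\mathbf I_n,\\ L^{SO(n)}&=L(\omega/d)\otimes\mathbf I_d.\end{aligned} \tag{5}$$

*Here $\Psi$ is block diagonal with blocks $\Psi_i$, and*

$$\Psi_i=\sum_{j\in V_i^+}\delta_{ij}^{-2}B_{ij}^\top B_{ij},\qquad
\Delta_{ij}=\begin{cases}\delta_{ij}^{-2}B_{ij}^\top,&(i,j)\in\mathcal E,\\ -\sum_{k\in V_i^+}\delta_{ik}^{-2}B_{ik}^\top,&j=i,\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$

*With $I_k=I_k(2\kappa_{ij})$, the weights are*

$$\omega_{ij}=2\kappa_{ij}\frac{I_1}{I_0}\quad\text{(2D)},\qquad \omega_{ij}=\kappa_{ij}\frac{I_1-I_2}{I_0-I_1}\quad\text{(3D)}. \tag{7}$$

*Proof:* To each measurement $Y$ attach its noise-free value $\mu=\mu(\theta)$ and two constants:

| $Y$ | $\mu$ | $\gamma$ | $a$ |
|---|---|---|---|
| $p_{ij}$ | $R_i^\top(x_j-x_i)$ | $\delta_{ij}^{-2}$ | $1$ |
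| $H_{ij}$ | $R_jR_i^\top$ | $\kappa_{ij}$ | $a_n(\kappa_{ij})$ |

By Lemma 1, $Y$ has mean $a\mu$ at every parameter value. Its density is $\exp(-\frac\gamma2\|Y-\mu\|^2)$ times a constant independent of $\theta$. For rotations, this holds because $\operatorname{trace}(Y\mu^\top)=n-\frac12\|Y-\mu\|^2$. By independence,

$$S=\sum_Y\gamma\,\langle Y-\mu,\dot\mu\rangle. \tag{8}$$

Multiply by $S$, take expectations, and apply (4) with $T=Y-\mu(\theta(0))$:

$$\mathbb E\{S^2\}=\sum_Y\gamma\,\bigl\langle\mathbb E\{(Y-\mu)S\},\dot\mu\bigr\rangle=\sum_Y\gamma a\,\|\dot\mu\|^2. \tag{9}$$

For the two rows of the table, the product rule gives

$$\dot\mu=R_i^\top(u_j-u_i+B_{ij}\phi_i)\qquad\text{and}\qquad\dot\mu=R_j\,\Omega(\phi_j-\phi_i)\,R_i^\top.$$

Rotations preserve norms, and $\kappa_{ij}a_n(\kappa_{ij})=\omega_{ij}/n$. So (3) and (9) yield

$$v^\top Fv=\sum_{(i,j)\in\mathcal E}\delta_{ij}^{-2}\|u_j-u_i+B_{ij}\phi_i\|^2+\sum_{(i,j)\in\mathcal E}\frac{\omega_{ij}}d\|\phi_j-\phi_i\|^2. \tag{10}$$

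The first sum expands to $u^\top L^{\mathbb R^n}u+2\phi^\top\Delta u+\phi^\top\Psi\phi$, and the second is $\phi^\top L^{SO(n)}\phi$. This proves (5).

Finally, the integral in (2) gives $dI_k/d\kappa=I_{k-1}+I_{k+1}$ and $I_{-1}=I_1$. Hence $c_2'=2I_1$ and $c_3'=e^\kappa(I_1-I_2)$, which proves (7). ∎

### C. Discussion about the FIM

*a) Agreement with [1]:* The $k$-th row of $B_{ij}^\top$ is $(x_j-x_i)^\top R_iE_kR_i^\top$, and $R_iE_1R_i^\top=E_1$ in 2D. Thus $\Delta$ agrees with [1, (33), (52), (53)], and $\Psi$ agrees with [1, (41), (63)]. The diagonal case of [1, (54)] miscopies the sign of [1, (52)].

Integration by parts in (2) gives $\kappa(I_{k-1}-I_{k+1})=kI_k$. The 3D weight in [1, (59)] therefore equals ours:

$$\frac{\kappa^2(2I_0-I_1-2I_2+I_3)}{2I_0-2I_1}=\kappa\,\frac{I_1-I_2}{I_0-I_1}.$$

In 2D, [1, (41)] displays the large-concentration approximation $2\kappa_{ij}$. Our weight is the exact value indicated after [1, (38)].

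*b) What has been removed:* The proof in [1] occupies its equations (13)–(64) and Appendices A–C. Three parts of that work are no longer needed:

- Differentiating along one curve replaces the Riemannian gradients and the cases by block, edge direction and dimension.
- In (9) only one factor of $S^2$ is expanded, so products of different measurements or different noise components never arise.
- The weight is a derivative of the normalizing constant, so there is no second-moment integral over $SO(3)$ to evaluate.

The proof also needs no second derivatives, which a computation from the Hessian of the log-likelihood would require.

*c) Anchoring:* From now on, $\mathcal G$ is weakly connected, every $\kappa_{ij}$ is positive, and $(x_0,R_0)=(0,\mathbf I)$ is known. We set $u_0=0$ and $\phi_0=0$, and delete the corresponding rows and columns from all matrices.

Since $c_n$ is strictly convex and $c_n'(0)=0$, every $\omega_{ij}$ is positive. Both Laplacians are then positive definite. So is $F$: if (10) vanishes, the second sum forces $\phi=0$, and the first then forces $u=0$.

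## V. CRLB for pose-graph SLAM

Let $(\hat x_i,\hat R_i)$ be an estimator. Write $R_i^\top\hat R_i$ as a rotation through an angle $\vartheta_i\in[0,\pi]$ about a unit axis $\nu_i\in\mathbb R^d$. In 2D, $\nu_i=\pm1$ records the sense of rotation. With $\sigma=\sqrt{n-1}$, the vector $\epsilon_i=\sigma\vartheta_i\nu_i$ satisfies $R_i^\top\hat R_i=\exp\Omega(\epsilon_i)$.

The error $e$ stacks the vectors $\hat x_i-x_i$ and then the $\epsilon_i$. Put $C=\mathbb E\{ee^\top\}$, and call the estimator unbiased at $\theta$ if $\mathbb E\{e\}=0$. Because $\epsilon_i$ jumps at a half turn, we also need the *wraparound rate*

$$h_i=\limsup_{r\downarrow0}\frac{\Pr(\vartheta_i\ge\pi-r)}r.$$

If $\vartheta_i$ has a continuous density, $h_i$ is its value at $\pi$. Finally, let $g(\vartheta)=1-\frac\vartheta2\cot\frac\vartheta2$, with $g(0)=0$.

**Theorem 2.** *In the anchored setting of Section IV-C, suppose an estimator is unbiased near $\theta$, and that $C$ and all $h_i$ are finite at $\theta$. Then*

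$$C\succeq(\mathbf I-K)F^{-1}(\mathbf I-K)^\top\succeq F^{-1}-KF^{-1}-F^{-1}K^\top \tag{11}$$

*for a matrix $K=\operatorname{diag}(0,K_1,\dots,K_{n_p})$ whose translation block is zero and whose $d\times d$ rotation blocks satisfy*

$$\bigl\|K_i-\mathbb E\{g(\vartheta_i)(\mathbf I_d-\nu_i\nu_i^\top)\}\bigr\|_{\rm op}\le2\pi h_i. \tag{12}$$

*Proof:* See Appendix A.

### A. CRLB for 2D pose-graph SLAM

In 2D, $\nu_i\nu_i^\top=1$. If all $h_i$ vanish, then $K=0$ and $C\succeq F^{-1}$, which is [1, (67)].

The condition cannot simply be dropped. On the single edge $(0,1)$, the estimator $(p_{01},H_{01})$ is unbiased by symmetry, and its angular variance is at most $\pi^2$. The corresponding entry of $F^{-1}$ is $1/\omega_{01}$, which tends to infinity as $\kappa_{01}\to0$.

### B. CRLB for 3D pose-graph SLAM

Let $C_i=\mathbb E\{\epsilon_i\epsilon_i^\top\}=2\,\mathbb E\{\vartheta_i^2\nu_i\nu_i^\top\}$. Since $g(\vartheta)=\vartheta^2/12+O(\vartheta^4)$ on $[0,\pi]$, (12) gives

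$$K_i=\frac1{24}\bigl(\operatorname{trace}(C_i)\mathbf I-C_i\bigr)+O\bigl(\mathbb E\{\vartheta_i^4\}+h_i\bigr), \tag{13}$$

with an absolute implied constant. The correction in (11) is therefore small relative to $\|F^{-1}\|_{\rm op}$ when the rotation errors and wraparound rates are small.

If $C_i$ is a scalar matrix, the leading term of (13) is $C_i/12$, which accounts for the coefficient in [1, (68)]. That formula, however, puts one twelfth of the $i$-th diagonal block of $(L^{SO(3)}+\Psi)^{-1}$ in place of $K_i$. Appendix B shows that the resulting inequality fails even for arbitrarily small noise.

## VI. Optimal experimental design metrics for pose-graph SLAM

For an edge $(i,j)$, put $z=R_i^\top(x_i-x_j)$. Then $\|B_{ij}\phi_i\|=\|\Omega(\phi_i)z\|$, so

$$B_{ij}^\top B_{ij}=\|z\|^2\quad\text{(2D)},\qquad B_{ij}^\top B_{ij}=\tfrac12\bigl(\|z\|^2\mathbf I-zz^\top\bigr)\quad\text{(3D)}. \tag{14}$$

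In both cases the trace is $\|x_j-x_i\|^2$ and the largest eigenvalue is $\|x_j-x_i\|^2/(n-1)$.

### A. T-optimality design metric

Let $\deg_i(w)$ be the total weight of the edges incident to node $i$.

**Corollary 1** ([1, (69) and (70)])**.** *In the anchored setting of Section IV-C,*

$$\operatorname{trace}F=\sum_{i=1}^{n_p}\Bigl(n\deg_i(\delta^{-2})+\deg_i(\omega)+\sum_{j\in V_i^+}\delta_{ij}^{-2}\|x_j-x_i\|^2\Bigr).$$

*Proof:* Take the trace of (5) and use (14). ∎

### B. D-optimality design metric

Let $\tau(w)$ be the sum, over the spanning trees of $\mathcal G$ with directions ignored, of the product of their edge weights. The matrix-tree theorem [13] states that the anchored Laplacian $L(w)$ has determinant $\tau(w)$. Hence

$$lb:=\log\det L^{\mathbb R^n}+\log\det L^{SO(n)}=n\log\tau(\delta^{-2})+d\log\tau(\omega/d).$$

Let $\lambda_1\le\dots\le\lambda_{dn_p}$ be the eigenvalues of $L^{SO(n)}$, and let $\lambda_\infty$ be the largest eigenvalue of $\Psi$. Define

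$$ub=\log\det L^{\mathbb R^n}+\sum_k\log(\lambda_k+\lambda_\infty),\qquad
\xi=\frac1{n-1}\max_{1\le i\le n_p}\sum_{j\in V_i^+}\delta_{ij}^{-2}\|x_j-x_i\|^2.$$

**Corollary 2** ([1, (75) and Lemma 4])**.** *In the anchored setting of Section IV-C,*

$$lb\le\log\det F\le\log\det L^{\mathbb R^n}+\log\det(L^{SO(n)}+\Psi)\le ub\le lb+dn_p\log\Bigl(1+\frac\xi{\lambda_1}\Bigr).$$

*The third inequality is strict unless $\Psi=\lambda_\infty\mathbf I$.*

*Proof:* Let $\Sigma$ be the Schur complement of $L^{\mathbb R^n}$ in $F$. Then $\det F=\det L^{\mathbb R^n}\det\Sigma$ and $\phi^\top\Sigma\phi=\min_u v^\top Fv$. Dropping the first sum in (10) bounds this minimum from below, and taking $u=0$ bounds it from above. Thus

$$L^{SO(n)}\preceq\Sigma\preceq L^{SO(n)}+\Psi\preceq L^{SO(n)}+\lambda_\infty\mathbf I\preceq(1+\xi/\lambda_1)L^{SO(n)}.$$

The last step uses $\lambda_\infty\le\xi$, which follows from (14). Now apply $\log\det$, which is strictly increasing on positive definite matrices. ∎

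## VII. Conclusion

Under independent isotropic Gaussian and Langevin noise, the FIM of a pose graph follows from the means of the measurements and one differentiation. The result is the sum of squares (10). Expanding it gives the block formula of [1], and minimizing it over translations gives the spanning-tree bounds. The same matrix enters the CRLB under the hypotheses of Theorem 2.

## Appendix A. Proof of Theorem 2

Put $M=\mathbb E\{es^\top\}$ and $K=\mathbf I-M$. The second-moment matrix of $e-MF^{-1}s$ equals $C-MF^{-1}M^\top$ and is positive semidefinite. This is the first inequality in (11). The second follows from $KF^{-1}K^\top\succeq0$.

*1) Block structure of $K$:* Let $e(t)$ be the error of the same estimate relative to $\theta(t)$. For small $t$, unbiasedness gives

$$0=\mathbb E\{(f_t/f_0-1)\,e(t)\}+\mathbb E\{e(t)-e(0)\}.$$

Since $h_i$ is finite, $\vartheta_i<\pi$ almost surely. So $e(t)-e(0)$, which is uniformly bounded, tends to zero almost surely. Divide by $t$ and use the domination from Section III-D:

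$$Mv=-\lim_{t\downarrow0}t^{-1}\,\mathbb E\{e(t)-e(0)\}. \tag{15}$$

The translation part of the right side is $u$, and its $i$-th rotation part depends on $v$ only through $\phi_i$. Hence $K$ has the stated block form.

*2) Derivative of the rotation error:* Fix $i$ and drop the index. The error rotation at time $t$ is $\exp(-t\Omega(\phi))R^\top\hat R$. As long as its angle is below $\pi$, the vector $\epsilon(t)$ is smooth and satisfies

$$-\dot\epsilon=\phi-g(\vartheta)(\mathbf I_d-\nu\nu^\top)\phi-\tfrac12\vartheta\,\nu\times\phi, \tag{16}$$

where the last term is absent in 2D. In 2D this says only that angles subtract.

In 3D, (16) is the standard inverse Jacobian of $SO(3)$ [14]. To verify it, set $\eta=\phi/\sqrt2$. The unit quaternion $q=(\cos\frac\vartheta2,\ \nu\sin\frac\vartheta2)$ of the error rotation satisfies $\dot q=-\frac12(0,\eta)q$. For $\vartheta>0$, its scalar and vector parts give

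$$\dot\vartheta=-\nu^\top\eta,\qquad\dot\nu=-\tfrac12\cot\tfrac\vartheta2\,(\mathbf I-\nu\nu^\top)\eta+\tfrac12\nu\times\eta.$$

Substituting in $\epsilon=\sqrt2\,\vartheta\nu$ proves (16), and continuity covers $\vartheta=0$.

*3) Passage to the limit:* The angle moves at speed at most $\|\phi\|/\sigma$. Outside the event $A_t=\{\vartheta(0)\ge\pi-t\|\phi\|/\sigma\}$, it therefore stays below $\pi$ on $[0,t]$. There the difference quotient of $\epsilon$ is uniformly bounded, by (16).

By dominated convergence, the contribution of the complement of $A_t$ to (15) tends to the expectation of the right side of (16). The cross-product term has mean zero, because $\mathbb E\{\vartheta\nu\}=0$.

On $A_t$ we use $\|\epsilon(t)-\epsilon(0)\|\le2\pi\sigma$. This event contributes at most $2\pi\sigma\Pr(A_t)/t$ in norm, whose upper limit is at most $2\pi h\|\phi\|$. This proves (12). ∎

## Appendix B. A counterexample to [1, (68)]

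Take $n=3$ and the path $0\to1\to2$, with concentration $\kappa$ on both edges. Put $a=a_3(\kappa)$ and $w=\kappa a$, and let $\delta_{01}^{-2}=\delta_{12}^{-2}=w$. Choose true poses with $R_1=\mathbf I$ and $x_2-x_1=\sqrt2\,b_3$. By (14) and (10), $\Psi_1=w\operatorname{diag}(1,1,0)$ and

$$v^\top Fv=w\bigl(\|u_1\|^2+\|\phi_1\|^2+\|u_2-u_1+B_{12}\phi_1\|^2+\|\phi_2-\phi_1\|^2\bigr).$$

Minimizing over all variables except $\phi_1$ shows that the $\phi_1$ block of $F^{-1}$ is $w^{-1}\mathbf I$. Setting $u=0$ and minimizing over $\phi_2$ shows that the first diagonal block of $(L^{SO(3)}+\Psi)^{-1}$ is $(w\mathbf I+\Psi_1)^{-1}$. So [1, (68)] would give $C_1\succeq w^{-1}\mathbf I-\frac1{6w}(w\mathbf I+\Psi_1)^{-1}$, and in particular

$$w\,(C_1)_{11}\ge1-\frac1{12w}. \tag{17}$$

Consider the estimator

$$\hat x_1=p_{01},\qquad\hat x_2=p_{01}+a^{-1}H_{01}p_{12},\qquad\hat R_1=H_{01},\qquad\hat R_2=H_{12}H_{01}.$$

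Its positions are unbiased, by Lemma 1 and independence. Its error rotations are $R_1^\top Z_{01}R_1$ and $(R_2^\top Z_{12}R_2)(R_1^\top Z_{01}R_1)$. Both have conjugation-invariant laws, so each $\epsilon_i$ has a rotation-invariant law. The estimator is therefore unbiased at every parameter value, and $C_1=\frac23\mathbb E\{\vartheta_1^2\}\mathbf I$.

The density of $\vartheta_1$ is proportional to $(1-\cos\vartheta)e^{2\kappa\cos\vartheta}$. Substitute $r=\kappa\vartheta^2$ and expand the cosines. As $\kappa\to\infty$, Laplace's method gives $\mathbb E\{(\kappa\vartheta_1^2)^k\}=J_k/J_0$, where

$$\begin{aligned}J_k&=\int_0^\infty r^{k+1/2}e^{-r}\Bigl(1+\frac{r^2-r}{12\kappa}\Bigr)dr+O(\kappa^{-2})\\ &=\Gamma\bigl(k+\tfrac32\bigr)\Bigl(1+\frac{(k+3/2)^2}{12\kappa}\Bigr)+O(\kappa^{-2}).\end{aligned}$$

The cases $k=1,2$ give

$$\kappa\,(C_1)_{11}=1+\frac1{3\kappa}+O(\kappa^{-2}),\qquad a=\tfrac13\mathbb E\{1+2\cos\vartheta_1\}=1-\frac1{2\kappa}+O(\kappa^{-2}).$$

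Hence $w\,(C_1)_{11}=1-\frac1{6\kappa}+O(\kappa^{-2})$, whereas the right side of (17) is $1-\frac1{12\kappa}+O(\kappa^{-2})$. So (17) fails for all large $\kappa$, by an amount of the same order as its curvature term.

In this example $h_1$ is exponentially small in $\kappa$, so (13) gives $K_1=\frac1{12\kappa}\mathbf I+O(\kappa^{-2})$. The corrected bound (11) then reads $w\,(C_1)_{11}\ge1-\frac1{6\kappa}+O(\kappa^{-2})$, which the estimator attains to this order.
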